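# Learning AMP Chain Graphs under Faithfulness with Background Knowledge

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the learning of chain graphs under the Andersson–Madigan–Perlman (AMP) interpretation. Peña (2012) showed how to find an AMP chain graph to which a given distribution is faithful. We strengthen this result by allowing any directed or undirected edges to be required or forbidden. With the same independence tests, our algorithm finds a chain graph that also respects this knowledge, or proves that none exists. It orients the edges in cubic time, or in expected time nearly linear in the size of the skeleton and its list of unshielded triples. We also determine exactly which forms each edge takes among the solutions. Finally, we settle Peña's question whether his cycle rule can be restricted to triangles. It cannot, and no sound rules of bounded size can replace it, but triangles do suffice if one linear time step is added.

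## 1 Introduction

The subject of this paper is constraint based learning of chain graphs (CGs) under the AMP interpretation (Andersson et al., 2001). Given a distribution that is faithful to an unknown CG, the algorithm of Peña (2012) returns some equivalent CG. We solve the more general problem in which the result must also respect background knowledge about its edges. We find a solution whenever one exists, and the only edges it leaves undirected are those that are undirected in every solution. We also compute, for each edge, which of the forms $A\to B$, $A\leftarrow B$ and $A-B$ occur in some solution. Once the adjacencies are known, all this takes polynomial time. In addition, we answer the question on the cycle rule R3 that was left open by Peña (2012, 2014).

The 2012 algorithm has been refined several times. Peña and Gómez-Olmedo (2016) make it return the essential graph of Andersson and Perlman (2006). Peña (2018) identifies the strong edges, i.e. those shared by all the equivalent CGs. Javidian et al. (2020) give order independent, conservative and decomposition based variants. The essential graph and the strong edges can be read from our results by taking the knowledge to be empty. Knowledge can be handled by exhaustive methods such as answer set programming (Peña, 2016), but we know of no earlier polynomial time treatment for AMP CGs. For directed acyclic graphs (DAGs), the corresponding problems were solved by Dor and Tarsi (1992) and Meek (1995), and in cubic time by Wienöbst et al. (2021).

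We build on several existing ideas. We translate the problem into order constraints that are dual ll-Horn clauses in the sense of Bodirsky and Kára (2010). Given this translation, their algorithm already decides in polynomial time whether a solution exists. Our use of terminal sets and of lexicographic refinement comes from their work. Our main loop is also a known way of computing the end components of a Markov decision process (see Chatterjee et al., 2019). Without knowledge, equivalent CGs with fewest undirected edges were studied by Sonntag and Peña (2015). Contracting components, and undirecting the edges on semidirected cycles, are devices used by Andersson and Perlman (2006).

Section 2 fixes the terminology, Section 3 describes the algorithm, and Section 4 proves the main theorem. Section 5 discusses the rule R3 and the limits of our results.

## 2 Preliminaries

Graphs and distributions are defined over a finite set $V$. Two nodes are joined by at most one edge, which is directed or undirected. The *skeleton* of a graph is obtained by making all its edges undirected. A set of nodes is *complete* if its nodes are pairwise adjacent. A *route* is a sequence of nodes in which consecutive nodes are adjacent. It is *descending* if each step has the form $V_i\to V_{i+1}$ or $V_i-V_{i+1}$. A *semidirected cycle* is a closed descending route with a directed step. A CG is a graph without semidirected cycles. Its *components* are the connected components formed by its undirected edges.

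A triple of distinct nodes $(A,B,C)$, identified with $(C,B,A)$, is *unshielded* if $B$ is adjacent to $A$ and $C$ while these two are not adjacent. It is a *triplex* if it has the form $A\to B\leftarrow C$, $A\to B-C$ or $A-B\leftarrow C$, and a *non-triplex* otherwise. The first form is an *immorality*. CGs with the same skeleton and triplexes are *triplex equivalent*.

An occurrence of a node in a route is *head-no-tail* if its two edges in the route have one of the three forms above. The route is *$Z$-open* if its head-no-tail occurrences are in $Z$ and its other occurrences are not. A distribution $p$ is *faithful* to a CG if, for all disjoint $X,Y,Z\subseteq V$, the independence $X\perp_p Y\mid Z$ holds exactly when no $Z$-open route joins $X$ and $Y$. In that case $p$ is faithful to every triplex equivalent CG as well (Peña, 2012, Section 2).

*Background knowledge* is any set $K$ of forbidden edges, directed or undirected. A CG *respects* $K$ if it contains none of them. To require an edge, one checks that its ends are adjacent and forbids its other two forms.

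We use three published results. The notation $\tilde O$ hides polylogarithmic factors.

**Fact 1** (Peña, 2012, Lemma 2). If $p$ is faithful to a CG $G$, then the first phase of Peña's algorithm returns the skeleton of $G$. For each non-adjacent pair $A,C$, it also returns a set $S_{AC}$ with $A\perp_p C\mid S_{AC}$.

**Fact 2** (Meek, 1995; Wienöbst et al., 2021; see Luttermann et al., 2023, Sections 2 and 5.1). A *consistent extension* of a graph $P$ is a DAG that has the same skeleton and immoralities as $P$ and contains its directed edges. If $P$ has one, then the closure of $P$ under Meek's four rules has exactly the directed edges common to all the consistent extensions. The closure can be computed in time cubic in the number of nodes.

**Fact 3** (Chatterjee et al., 2019, Theorem 11). Consider a digraph of size $N$ in which some vertices are called random. An *end component* is a set of vertices that induces a strongly connected subgraph and contains all the successors of its random vertices. The maximal end components can be computed in expected time $\tilde O(N)$.

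## 3 The Algorithm

Let $p$ be faithful to a CG $G$ with skeleton $U$. Let $U$ have $n$ nodes, $m$ edges and $u$ unshielded triples, so that $u\le nm$. We denote by $\mathcal C$ the set of CGs that are triplex equivalent to $G$ and respect $K$.

The algorithm is shown in Table 1. It keeps Peña's first phase, and it replaces his orientation rules with a loop that assigns a height to each node. For $f:V\to\mathbb R$, let $U_f$ be the graph with skeleton $U$ in which an edge is $A\to B$ if $f(A)<f(B)$, and $A-B$ if $f(A)=f(B)$. Besides the non-triplexes, two kinds of constraints are used.

- For adjacent $A$ and $B$, there is a *block* $A\vdash B$ if $(A,B,C)$ is a triplex for some $C$, or if $B\to A$ is in $K$. It says that the edge must be $A\to B$ or $A-B$.
- A *conflict* is the node set of a triplex, or an adjacent pair $\{A,B\}$ with $A-B$ in $K$. Its nodes may not all have the same height.

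For $W\subseteq V$, the digraph $\Gamma_W$ has node set $W$ and the following arcs. Each block $A\vdash B$ with $A,B\in W$ gives an arc from $A$ to $B$. Each non-triplex $(A,B,C)$ with **all three** nodes in $W$ gives arcs from $B$ to $A$ and from $B$ to $C$.

A set $T\subseteq W$ is *closed in* $W$ if no arc of $\Gamma_W$ leaves it. It is *terminal* if it is also non-empty and strongly connected. Every non-empty closed set contains a terminal set.

**Table 1: The algorithm.**

```
Input:  A distribution p faithful to an unknown CG G, and knowledge K.
Output: A CG that is triplex equivalent to G and respects K, or FAIL.

1  Obtain U and the sets S_AC as in Fact 1
2  Label each unshielded triple (A,B,C) of U as a triplex if B ∉ S_AC,
     and as a non-triplex otherwise
3  Form the blocks and the conflicts
4  Set W = V
5  While W is not empty
6      Choose any terminal set T of Γ_W
7      Set h(A) = |W| for all A in T, and then remove T from W
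8  If h is constant on some conflict, return FAIL
9  Return H = U_h
```

As an example, let $G$ be the undirected graph over $A,B,C,D$ in which only $B$ and $C$ are non-adjacent, and let $K=\{D\to C\}$. The only block is $C\vdash D$, and the only terminal set of $\Gamma_V$ is $\{B\}$. The loop may then remove $D$, $C$ and $A$ in turn, which gives the DAG with node order $A,C,D,B$. It would not be correct to hand the block to Peña's rules, which we recall in Section 5. They add only $D\vdash B$, and their output has the semidirected cycle $C\to D-A-C$.

## 4 Correctness of the Algorithm

We begin by describing $\mathcal C$ in terms of heights. A function $f:W\to\mathbb R$ is *admissible on* $W$ if the following hold for the blocks and non-triplexes contained in $W$:

- C1: If $A\vdash B$, then $f(A)\le f(B)$.
- C2: If $(A,B,C)$ is a non-triplex and $f(B)\ge\max\{f(A),f(C)\}$, then $f(A)=f(B)=f(C)$.

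Restrictions of admissible functions are admissible. A function is *valid* if it is admissible on $V$ and is not constant on any conflict.

**Lemma 1.** *The labels in line 2 are those of $G$, and $\mathcal C=\{U_f: f \text{ is valid}\}$.*

*Proof.* Let $(A,B,C)$ be unshielded. By faithfulness, the route $A,B,C$ is not $S_{AC}$-open in $G$. Hence the triple is a triplex of $G$ iff $B\notin S_{AC}$.

Every $U_f$ is a CG, because $f$ never decreases along a descending route and increases at each directed step. Conversely, every CG with skeleton $U$ is some $U_f$: Number its components in a topological order.

An unshielded triple $(A,B,C)$ is a triplex of $U_f$ iff $f(A)\le f(B)$, $f(C)\le f(B)$, and the three values are not all equal. The negation of this is the implication in C2. Moreover, $U_f$ avoids the edge $B\to A$ iff $f(A)\le f(B)$, and it avoids $A-B$ iff $f(A)\ne f(B)$. Thus $U_f\in\mathcal C$ iff $f$ is valid. ∎

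**Lemma 2.** *(i) If $f$ is admissible on $W$, then the set of its maximizers is closed in $W$. (ii) Let $T$ be closed in $W$, and let $f$ be admissible on $W\setminus T$. If all the nodes of $T$ receive one value larger than those of $f$, then the extended function is admissible on $W$.*

*Proof.* By C1 and C2, an arc that starts at a maximizer ends at a maximizer. This proves (i).

For (ii), only the constraints that meet $T$ need checking. If a block $A\vdash B$ meets $T$, then $B\in T$ because $T$ is closed, so C1 holds. Suppose that a non-triplex $(A,B,C)$ meets $T$. If $B\in T$, then all three nodes are in $T$. If $B\notin T$, then $f(B)<\max\{f(A),f(C)\}$. So C2 holds. ∎

Call a non-empty set $X$ a *knot* if $\Gamma_X$ is strongly connected. In particular, singletons are knots.

**Lemma 3.** *Whatever the choices in line 6, the sets removed are the maximal knots. The algorithm returns FAIL iff $\mathcal C$ is empty. Otherwise $H\in\mathcal C$, the components of $H$ are the maximal knots, and every valid function is constant on each of them.*

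*Proof.* Any function that is admissible on $V$ is constant on each knot $X$. Indeed, its maximizers over $X$ form a non-empty set that is closed in $X$, and the only such set is $X$.

Each set $T$ chosen in line 6 is a knot. To see this, note that $T$ is closed, so any block or non-triplex that gives an arc of $\Gamma_W$ starting in $T$ lies entirely in $T$. Hence $\Gamma_T$ is the subgraph of $\Gamma_W$ induced by $T$, which is strongly connected.

Applying Lemma 2(ii) to the iterations in reverse order shows that $h$ is admissible on $V$. So every knot lies within a level set of $h$. These level sets are the sets removed, which are therefore the maximal knots.

If line 8 returns FAIL, then some conflict lies within a knot. So no function is valid, and $\mathcal C$ is empty by Lemma 1. Otherwise $h$ is valid and $H\in\mathcal C$. Knots are connected in $U$, so the level sets of $h$ are the components of $H$. ∎

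In the running times, we assume that adjacency, membership in $S_{AC}$ and membership in $K$ can be looked up in constant time.

**Lemma 4.** *Lines 2–9 can be run in time $O(n(n+m))$. Given the list of labelled triples, lines 3–9 can be run in expected time $\tilde O(n+m+u)$.*

*Proof.* The triples can be listed in time $O(nm)$. For each ordered adjacent pair, keep the number of blocks and non-triplexes within $W$ that give the corresponding arc. A constraint is discarded once, when the first of its nodes leaves $W$, so the updates take $O(n+m+u)$ time in total. Each of the at most $n$ iterations finds a terminal set by computing strongly connected components in time $O(n+m)$. This gives the first bound.

For the second bound, build a digraph on $V$ with a loop at each node and an arc for each block. For each non-triplex $\tau=(A,B,C)$, add a random vertex $r_\tau$, an arc from $B$ to $r_\tau$, and arcs from $r_\tau$ to $A$ and $C$.

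If $X$ is a knot, then $X\cup\{r_\tau:\tau\subseteq X\}$ is an end component. Conversely, an end component that contains $r_\tau$ contains its successors $A,C$ and its only predecessor $B$. So the intersection of an end component with $V$ is a knot. Fact 3 therefore yields the maximal knots within the stated time.

It remains to order them. By Lemma 3, the terminal sets at any stage are the remaining maximal knots that no arc leaves. For each maximal knot, count the constraints within $W$ that give an arc leaving it, and queue the knot when its count is zero. This and lines 8–9 take time $O(n+m+u)$. ∎

The next two lemmas assume that $\mathcal C$ is not empty. Let $\mathcal C^*$ consist of the members of $\mathcal C$ that have the same undirected edges as $H$. Contracting each component of such a member to a single node gives a DAG. Let $Q$ be the contraction of $H$. Obtain $P$ from $Q$ by making each edge $X\to Y$ undirected unless one of the following holds:

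- P1: $A\vdash B$ for some $A\in X$ and $B\in Y$.
- P2: $X\cup Y$ is not complete in $U$.
- P3: Some non-triplex $(A,B,C)$ has $B\in X$, $C\in Y$, and $A$ in a third component $Z$ such that $Z\to Y$ is in $Q$.

**Lemma 5.** *Every directed edge of a member of $\mathcal C$ occurs in a member of $\mathcal C^*$. The contractions of the members of $\mathcal C^*$ are exactly the consistent extensions of $P$.*

*Proof.* Let $f$ be valid. Set $g=f+\epsilon h$, with $\epsilon>0$ so small that $f(A)<f(B)$ implies $g(A)<g(B)$. Since $f$ is constant on the level sets of $h$, the functions $g$ and $h$ have the same level sets. In particular, $g$ is not constant on any conflict. Clearly, $g$ satisfies C1.

Suppose that $g(B)\ge\max\{g(A),g(C)\}$ for a non-triplex $(A,B,C)$. Then the same inequality holds for $f$, so $f$ is constant on the triple. The inequality then holds for $h$, so $h$ and $g$ are constant on the triple too. Thus $U_g\in\mathcal C^*$, and it contains the directed edges of $U_f$. This proves the first claim.

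Now let $R$ be the contraction of some $F\in\mathcal C^*$. We show that each directed edge $X\to Y$ of $P$ is in $R$.

**Case 1.** P1 holds. Then the claim follows from C1.

**Case 2.** P2 holds. Then $X\cup Y$ contains an unshielded triple that meets both $X$ and $Y$. Indeed, if a node of $X$ and a node of $Y$ are non-adjacent, then a shortest path between them within $X\cup Y$ contains such a triple. Otherwise, take two non-adjacent nodes of one set and any node of the other. In both $F$ and $H$, this triple is a triplex iff the edges between $X$ and $Y$ point into the component of its middle node. So $F$ and $H$ direct these edges alike.

**Case 3.** P3 holds. Since $Z\cup Y$ is not complete, $Z\to Y$ is in $R$ by Case 2. If $Y\to X$ were in $R$, then acyclicity would give $Z\to X$, and $(A,B,C)$ would be a triplex of $F$.

It follows that every immorality of $P$ is in $R$. Conversely, let $X\to Y\leftarrow Z$ be an immorality of $R$. If $X\cup Y$ is not complete, then P2 applies to the first edge. If it is complete, choose adjacent nodes $C\in Z$ and $B\in Y$, and any $A\in X$. Then $(A,B,C)$ is a triplex, so P1 applies. The same reasoning works for the second edge. Hence the immorality is in $P$, and $R$ is a consistent extension of $P$.

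Finally, let $R$ be any consistent extension of $P$, and let $f$ number the components of $H$ in a topological order of $R$. We must show that $f$ is valid. It has the same level sets as $h$, so it is not constant on any conflict. It satisfies C1 because of P1. For a non-triplex within one component, C2 is trivial. For a non-triplex that meets exactly two components, $U_f$ and $H$ agree on its edges because of P2.

Consider then a non-triplex $(A,B,C)$ whose nodes lie in distinct components $Z,X,Y$, respectively. If C2 fails, then $Z\to X\leftarrow Y$ is in $R$. If $Y$ and $Z$ are non-adjacent, this is an immorality of $P$ and thus of $Q$, so the triple is a triplex of $H$, a contradiction. If they are adjacent, assume by symmetry that $Z\to Y$ is in $Q$. The argument of Case 3, applied to $H$, shows that $X\to Y$ is in $Q$. By P3 it is in $P$ and hence in $R$, again a contradiction. ∎

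It remains to decide which edges can be undirected. For a node $B$, run the loop choosing only terminal sets that do not contain $B$, for as long as this is possible. Let $W_B$ be the set that remains.

**Lemma 6.** *Let $A$ and $B$ be adjacent, and let $X$ and $Y$ be their components in $H$.*

1. *Some member of $\mathcal C$ contains $B\to A$ iff $A\notin W_B$.*
2. *If $A\in W_B$, then some member contains $A-B$ iff the set of nodes reachable from $A$ in $\Gamma_{W_B}$, including $A$, contains no conflict.*
3. *If $A\notin W_B$ and $B\notin W_A$, then some member contains $A-B$ iff $X\cup Y$ contains no conflict.*

*Proof.* Let $W$ be the set remaining after any partial run of the loop. We make two observations.

(a) If every terminal set of $\Gamma_W$ contains a given node, then so does every non-empty closed set. By Lemma 2(i), every valid function then attains its maximum over $W$ at that node.

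(b) If $T$ is closed in $W$ and contains no conflict, then some valid function is constant on $T$. To build it, start with $h$ on $W\setminus T$. Use Lemma 2(ii) to add $T$, and then to add the removed sets in reverse order. Each level set of the result is $T$ or lies within a component of $H$, so it contains no conflict.

If $A\in W_B$, then (a) gives $f(A)\le f(B)$ for every valid $f$. If $A\notin W_B$, then completing the run gives a valid function that is larger at $A$ than at $B$, by Lemma 3. This proves claim 1.

For claim 2, let $T$ be the reachable set. It is closed in $W_B$, so it contains $B$ by (a). If $T$ contains no conflict, then (b) gives a member with $A-B$. Conversely, let $f$ be valid with $f(A)=f(B)$. By (a), $A$ maximizes $f$ over $W_B$. By Lemma 2(i), $f$ is constant on $T$, so $T$ contains no conflict.

In claim 3, the condition is necessary because valid functions are constant on $X$ and on $Y$. To prove sufficiency, run the loop for as long as possible without choosing $X$ or $Y$. By Lemma 3, every terminal set is then $X$ or $Y$. By claim 1, both $A\to B$ and $B\to A$ occur in $\mathcal C$. So by (a), neither $X$ nor $Y$ is the only terminal set. Hence both are terminal, $X\cup Y$ is closed, and (b) applies. ∎

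**Theorem 1.** *Let $p$ be faithful to a CG $G$ with $n$ nodes, $m$ edges and $u$ unshielded triples. Let $K$ be any background knowledge, and let $\mathcal C$ be the set of CGs that are triplex equivalent to $G$ and respect $K$. After line 1, the following hold without further independence tests.*

1. *The algorithm returns FAIL if $\mathcal C$ is empty. Otherwise it returns a member of $\mathcal C$ whose undirected edges are exactly those that are undirected in every member. This takes time $O(n(n+m))$, or expected time $\tilde O(n+m+u)$ from the list of labelled triples.*
2. *The directed edges that occur in some member of $\mathcal C$ can be found in time $O(n^3)$.*
3. *The undirected edges that occur in some member of $\mathcal C$ can be found in time $O(n^2(n+m))$.*
4. *The members of $\mathcal C$ can be listed without repetition and with polynomial delay.*

*Proof.* Part 1 follows from Lemmas 1, 3 and 4. For the other parts, we may assume that $\mathcal C$ is not empty.

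For part 2, build $P$ in time $O(n^2+u)$ by scanning the pairs of nodes and the triples. Compute its closure $M$ by Fact 2. By Lemma 5, an edge $A\to B$ occurs in $\mathcal C$ iff $A$ and $B$ are adjacent, they lie in distinct components $X$ and $Y$ of $H$, and $Y\to X$ is not in $M$.

For part 3, claims 2 and 3 of Lemma 6 cover every edge, after exchanging its ends if needed. All the digraphs $\Gamma_{W_B}$ are obtained with $n$ runs of the loop. For each $B$, mark the conflicts of size two, and the pairs of end nodes of the triplexes contained in $W_B$. A set that is closed in $W_B$ and contains an end node of such a triplex also contains its middle node. So a closed set contains a conflict iff it contains a marked pair. Hence claim 2 can be tested in time $O(n^2)$ per edge, after $O(n^2+u)$ time per node for the marking. For claim 3, one scan of the conflicts finds all the pairs of components whose union contains a conflict. The total is $O(n^2(n+m))$.

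For part 4, fix the forms of the edges one at a time by adding the other two forms to $K$. Search the resulting tree depth first, and use part 1 to discard the branches without solutions. At most $O(m)$ runs separate two outputs. ∎

For $K=\emptyset$ we have $G\in\mathcal C$, so part 1 contains the conclusion of Theorem 1 of Peña (2012). Part 1 also shows that the output is a DAG whenever $\mathcal C$ contains one.

## 5 Discussion

We now turn to the question on Peña's rules, so let $K=\emptyset$. His second phase starts without blocks and applies the following rules until they add nothing.

- R1: If $(A,B,C)$ is a triplex, add $A\vdash B$ and $C\vdash B$.
- R2: If $(A,B,C)$ is a non-triplex and $A\vdash B$, add $B\vdash C$.
- R3: If $A$ and $B$ are adjacent and $A\vdash\cdots\vdash B$, add $A\vdash B$.
- R4: If $A$ and $B$ are adjacent, $(C,A,D)$ is a non-triplex, $(C,B,D)$ is a triplex, $C\vdash B$ and $D\vdash B$, add $A\vdash B$.

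The output, which we call $L$, has $A\to B$ when $A\vdash B$ was added and $B\vdash A$ was not. Its other edges are undirected. Let R3′ be R3 restricted to triangles, i.e. to chains $A\vdash C\vdash B$. Peña (2012, 2014) left open whether the algorithm remains correct when R3 is replaced by R3′ or a similarly simple rule.

A block $A\vdash B$ is *true* in a graph that contains $A\to B$ or $A-B$. A rule is *sound* if, in every CG, it derives only true blocks from true blocks. The rules above are sound (Peña, 2012, Lemma 3). A rule is *$k$-local* if each application adds blocks within a set of at most $k$ nodes, depending only on the adjacencies, triplexes and blocks within that set.

Call an edge *free* if it has no block when the rules stop. The following lemma adapts Lemma 5 of Peña (2012) to the weaker rule R3′.

**Lemma 7.** *Apply R1, R2, R3′ and R4 until they add nothing. (i) If $A\vdash B$ and a path of free edges joins $B$ to $C$, then $A\vdash C$. (ii) If $A\vdash B$ and $B\vdash A$, then no edge at $B$ is free.*

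*Proof.* For (i), it suffices to treat a single free edge $BC$. First note that any node $E$ with $E\vdash B$ is adjacent to $C$, since otherwise R1 or R2 would put a block on $BC$. In particular, $A$ is adjacent to $C$. Moreover, $C\vdash A$ would give $C\vdash B$ by R3′. So it is enough to show that $AC$ is not free. Suppose that it is, and use induction on the time at which $A\vdash B$ was added. Each case below ends in a contradiction.

**Case 1.** R1 added it, from a triplex $(A,B,E)$. Then $E\vdash B$, so $(A,C,E)$ is unshielded. If it is a triplex, then R1 gives $A\vdash C$. Otherwise R4 gives $C\vdash B$.

**Case 2.** R2 added it, from $E\vdash A$ with $E$ and $B$ non-adjacent. Induction gives $E\vdash C$. Since $CB$ is free, the first observation makes $E$ adjacent to $B$.

**Case 3.** R3′ added it, from $A\vdash E\vdash B$. Induction gives $E\vdash C$, and then R3′ gives $A\vdash C$.

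**Case 4.** R4 added it, from $D\vdash B$, $E\vdash B$ and a non-triplex $(D,A,E)$. Induction gives $D\vdash C$ and $E\vdash C$. If $(D,C,E)$ is a triplex, then R4 gives $A\vdash C$. Otherwise R2 gives $C\vdash E$, and then R3′ gives $C\vdash B$.

For (ii), a free edge $BC$ would give $A\vdash C$ by (i), and then $B\vdash C$ by R3′. ∎

**Theorem 2.**

1. *For every $k$ there is a CG $G$ such that, for every set of sound $k$-local rules that includes R1 and R2, the output $L$ has a directed cycle. For R1, R2, R3′ and R4, seven nodes suffice.*
2. *For any CG $G$, let $L$ be obtained with R1, R2, R3′ and R4. Obtain $L^\circ$ by making undirected every edge that lies on a semidirected cycle of $L$. Then $L^\circ$ is a CG that is triplex equivalent to $G$, and it can be computed from $L$ in time $O(n+m)$.*

*Proof of part 1.* For $\ell\ge3$, let $L_\ell$ be the graph over $A,B,C,V_0,\dots,V_\ell$ with the edges

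$$A\to B,\qquad C-B-V_1,\qquad V_0\to B,\qquad V_0\to C,\qquad V_0\to V_1\to\cdots\to V_\ell\to V_0 .$$

Let $G$ be the CG obtained by making every edge undirected except $A\to B$. In both graphs, the triplexes are $(A,B,C)$, $(A,B,V_0)$ and $(A,B,V_1)$.

R1 gives the blocks from $A$, $C$, $V_0$ and $V_1$ to $B$. Applied to $(C,B,V_1)$, R2 gives $B\vdash C$ and $B\vdash V_1$. It then gives $V_1\vdash V_2\vdash\cdots\vdash V_\ell\vdash V_0$, and finally $V_0\vdash V_1$ and $V_0\vdash C$. These are all the blocks that are true in $L_\ell$.

Take $\ell=k+2$. We show by induction on the applications that no other block is added. The set of nodes inspected by an application misses some $V_i$ with $2\le i\le\ell$. Deleting the edges at $V_i$ turns $L_\ell$ into a CG. Within the inspected set, this CG has the adjacencies and triplexes of $G$, and the current blocks are true in it. By soundness, the added blocks are true in it and hence in $L_\ell$. Therefore $L=L_\ell$, which has a directed cycle.

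For R1, R2, R3′ and R4, we can take $\ell=3$. The rules R1 and R2 preserve truth in any graph with the given skeleton and triplexes, cyclic or not. The rules R3′ and R4 only inspect nodes that lie on triangles, so the argument above applies to them with $i=2$.

*Proof of part 2.* We first check that $L$ has the triplexes of $G$. A triplex $(A,B,C)$ of $G$ receives $A\vdash B$ and $C\vdash B$. One of its edges is directed in $G$, and by soundness that edge is directed in $L$. So it is a triplex of $L$. Now let $(A,B,C)$ be a non-triplex of $G$. Then

$$A\to B \text{ in } L \quad\text{implies}\quad B\to C \text{ in } L, \tag{$*$}$$

because R2 gives $B\vdash C$, whereas $C\vdash B$ would give $B\vdash A$. So it is a non-triplex of $L$.

Partition $V$ into *regions*, two nodes being in the same region if each has a descending route to the other in $L$. The regions can be found as strongly connected components in time $O(n+m)$. The graph $L^\circ$ has undirected edges within regions, and it keeps the directed edges of $L$ between regions. Hence it is a CG.

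Call a node $A$ *active* if $A\vdash B$ for some $B$ in its region. A descending route between two nodes of a region stays in the region, and each of its steps follows a block or a free edge. This has two consequences.

(a) From an active node, a chain of blocks within its region leads to any node of the region. Indeed, take a descending route that starts with a block, and use Lemma 7(i) to absorb each stretch of free edges into the preceding block. By soundness, chains of blocks are descending routes in $G$. So the active nodes of a region all lie in one component of $G$.

(b) If a region has an active node, then each of its nodes is joined to an active node by a possibly empty path of free edges. Indeed, follow a descending route towards an active node, and stop at the first active node met.

Let $(A,B,C)$ be a triplex of $G$. It is a triplex of $L^\circ$ unless its three nodes lie in one region, so suppose that they do. Then $A$ and $C$ are active. Let $B'$ be an active node joined to $B$ as in (b). Lemma 7(i) gives $A\vdash B'$ and $C\vdash B'$. By (a), $G$ contains the non-triplex $A-B'-C$. Hence $B'\ne B$, and so $B'$ has a free edge. But R2 gives $B'\vdash A$, which contradicts Lemma 7(ii).

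Finally, suppose that a non-triplex $(A,B,C)$ of $G$ is a triplex of $L^\circ$, say with $A\to B$. By $(*)$, $B\to C$ is in $L$. So $B$ and $C$ lie in one region $S$, the node $B$ is active, and $A\notin S$. Every edge of $L$ between $A$ and $S$ is directed out of $A$, since otherwise $A$ would be in $S$.

Let $C'$ be an active node joined to $C$ as in (b). Lemma 7(i) gives $B\vdash C'$. It also shows that $A$ is not adjacent to $C'$, because $A\vdash C'$ would imply $A\vdash C$. By (a), there is a chain of blocks within $S$ from $C'$ to $B$, and all its nodes are active. It contains a block $D\vdash E$ such that $A$ is adjacent to $E$ but not to $D$. Then $(A,E,D)$ is a triplex of $L$, and hence of $G$.

By (a), the nodes $D$, $E$, $B$ and $C'$ lie in one component of $G$. So $A\to E$ is in $G$, and therefore so is the triplex $A\to B-C'$. Hence $C'\neq C$, and so $C'$ has a free edge. But R1 gives $C'\vdash B$, which together with $B\vdash C'$ contradicts Lemma 7(ii). ∎

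With a finite sample, the labels in line 2 may be wrong, and one may prefer to leave doubtful triples unlabelled, as Javidian et al. (2020) do. Let $\mathcal C$ then be the set of CGs with skeleton $U$ that agree with the given labels and respect $K$. The description of $\mathcal C$ by valid functions still holds, and so do Lemmas 2–4 and 6, whose proofs assume nothing about the origin or completeness of the labels. Thus Theorem 1 carries over, except that its part 2 now follows from Lemma 6 and takes time $O(n^2(n+m))$. When the algorithm fails, a knot that contains a conflict certifies that the labels and the knowledge cannot all be right.

Our improvements concern the second phase only. We perform the same independence tests as Peña (2012), their number may be exponential, and our time bounds do not include them. Any faster method for obtaining the skeleton and the separators can be used in line 1. We leave open whether part 3 of Theorem 1 can also be achieved in cubic time.
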